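# A Short Proof of the Oracle Inequality for Multivariate Factorizable Expectile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

An elementary proof is given for the oracle inequality of Chao, Härdle and Huang, which bounds the estimation error of each FISTA iterate in nuclear norm penalized expectile regression. The iterate is compared directly with the true coefficient matrix, so the penalized minimizer never enters. The proof consists of three short estimates, all derived in full. It gives explicit constants and removes an iteration-dependent factor from the statistical error. An example shows that the sub-gaussian assumption has to be understood conditionally on the covariates, which is how the original proof uses it.

**Keywords:** expectile regression, nuclear norm, oracle inequality, accelerated proximal gradient, approximately low rank

## 1 Introduction

Penalized estimators are usually computed by an iterative algorithm that is stopped after finitely many steps. A risk bound for the reported estimate should therefore account for both the sample size and the number of iterations. Chao et al. (2017) give such a bound for a multivariate version of the expectile regression of Newey and Powell (1987). They penalize the nuclear norm and run the fast iterative shrinkage-thresholding algorithm (FISTA) of Beck and Teboulle (2009). Their main result, Theorem 2.3, bounds the distance from the $t$th iterate $\Gamma_t$ to the true matrix $\Gamma$, which need not have low rank.

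Their proof, the only one known to us, passes through the penalized minimizer $\widehat\Gamma$. The distance from $\Gamma_t$ to $\widehat\Gamma$ is bounded by the theorem of Beck and Teboulle (2009) and an optimality argument. The distance from $\widehat\Gamma$ to $\Gamma$ is bounded by the theory of decomposable regularizers of Negahban et al. (2012), and this bound is used a second time to remove $\widehat\Gamma$ from the initial error. The noise is controlled by a covering argument, the Khintchine inequality and two applications of Hoeffding's inequality.

In this paper, we bound the single quantity $F(\Gamma_t)-F(\Gamma)$ from both sides, where $F$ is the penalized loss. The upper bound is a telescoping sum. The lower bound comes from testing the nuclear norm against one explicit block matrix. It requires the gradient at $\Gamma$ to be small, which follows from Jensen's and Markov's inequalities. The argument needs no minimizer, cone condition, compatibility constant or covering, and it quotes no convergence or concentration theorem.

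The three estimates have precedents, and our contribution is to reduce the theorem to them. The telescoping sum is that of Beck and Teboulle (2009), in the form with a free comparison point found in Tseng (2008) and Chambolle and Pock (2016). Paik et al. (2025) use free comparison points to obtain risk bounds for gradient and mirror descent. Approximate minimizers are also analyzed by Agarwal et al. (2012) and, for quantile regression, by Chao et al. (2019); both first confine the error to a cone-like set.

The block matrix is modeled on the subgradients of the nuclear norm (Watson, 1992). Koltchinskii et al. (2011, Theorem 1) use these to treat the exact minimizer of a quadratic loss without a cone condition, and filling the free block with the noise appears in Chandrasekaran et al. (2012). Oymak et al. (2011) and Zhang (2026) shorten related arguments by quoting Mirsky's singular value inequality, which we do not need. Our noise bound uses the uniform distributions on balls from Zhivotovskiy (2022, Section 2.1), who follows Catoni's PAC-Bayesian method, with conditioning in place of the entropy duality. Liu et al. (2025) give a related averaging argument.

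Section 2 sets out the model, the algorithm and the results, and Section 3 concludes. Appendices A and B contain the proofs. Appendix C contains the example on the sub-gaussian assumption and is not used in the proofs.

## 2 Method

### 2.1 Model

We write $\|S\|_{\mathrm F}$, $\|S\|_*$ and $\|S\|$ for the Frobenius, nuclear and spectral norms, $\sigma_1(S)\ge\sigma_2(S)\ge\cdots$ for the singular values, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. Expanding $B$ in its singular value decomposition (SVD) gives

$$|\langle A,B\rangle|\le\|A\|\,\|B\|_*. \tag{2.1}$$

The observations $(X_i,Y_{i1},\dots,Y_{im})\in\mathbb R^{p+m}$, $1\le i\le n$, are i.i.d., and $\mathbf X\in\mathbb R^{n\times p}$ has rows $X_i^\top$. Fix $\tau\in(0,1)$ and put

$$\rho_\tau(u)=|\tau-\mathbf 1\{u<0\}|\,u^2,\qquad \bar\tau=\max(\tau,1-\tau),\qquad \underline\tau=\min(\tau,1-\tau).$$

The model states that the conditional $\tau$-expectile of $Y_{ij}$ given $X_i$ is $X_i^\top\Gamma_{\cdot j}$, where $\Gamma\in\mathbb R^{p\times m}$. By the first-order condition for an expectile, the errors $u_{ij}=Y_{ij}-X_i^\top\Gamma_{\cdot j}$ satisfy

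$$\mathsf E[\rho_\tau'(u_{ij})\mid X_i]=0. \tag{2.2}$$

The rank of $\Gamma$ is the number of latent factors, and it is not restricted.

### 2.2 Algorithm

The penalized loss is

$$F(S)=g(S)+\lambda\|S\|_*,\qquad g(S)=\frac1{mn}\sum_{i=1}^n\sum_{j=1}^m\rho_\tau(Y_{ij}-X_i^\top S_{\cdot j}).$$

The derivative $\rho_\tau'$ is continuous and piecewise linear, with slopes $2\underline\tau$ and $2\bar\tau$. Hence $\rho_\tau(u+v)-\rho_\tau(u)-\rho_\tau'(u)v$ lies between $\underline\tau v^2$ and $\bar\tau v^2$. Summing over $i$ and $j$ gives, for all $S$ and $\Delta$,

$$\kappa\|\Delta\|_{\mathrm F}^2\le g(S+\Delta)-g(S)-\langle\nabla g(S),\Delta\rangle\le\frac L2\|\Delta\|_{\mathrm F}^2, \tag{2.3}$$

where

$$\kappa=\frac{\underline\tau}{m}\,\sigma_{\min}\Big(\frac{\mathbf X^\top\mathbf X}{n}\Big),\qquad L=\frac{2\bar\tau\|\mathbf X\|_{\mathrm F}^2}{mn}.$$

Let $\mathtt{SVT}$ be the map that replaces each singular value $\sigma$ of a matrix by $(\sigma-\lambda/L)_+$ and keeps the singular vectors. The algorithm of Chao et al. (2017), whose default starting point is $\Gamma_0=0$, is the following.

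**Algorithm 1.** Set $\Omega_1=\Gamma_0$ and $\delta_1=1$. For $t=1,2,\dots$, compute

$$\Gamma_t=\mathtt{SVT}\big(\Omega_t-L^{-1}\nabla g(\Omega_t)\big),\qquad \delta_{t+1}=\frac{1+\sqrt{1+4\delta_t^2}}2,\qquad \Omega_{t+1}=\Gamma_t+\frac{\delta_t-1}{\delta_{t+1}}(\Gamma_t-\Gamma_{t-1}).$$

**Theorem 2.1** (Loss bound at an arbitrary matrix). *Suppose $\mathbf X\ne0$. For every $S\in\mathbb R^{p\times m}$ and $t\ge1$,*

$$F(\Gamma_t)-F(S)\le\frac{2L\|\Gamma_0-S\|_{\mathrm F}^2}{(t+1)^2}. \tag{2.4}$$

This known bound is proved in Appendix A. It is usually applied at a minimizer of $F$; we apply it at $S=\Gamma$.

### 2.3 Oracle Inequalities

The assumptions are those of Chao et al. (2017), with the conditioning in (A2) made explicit; see Remark 2.1.

**(A1)** $\mathsf EX_i=0$, and $\Sigma=\mathsf EX_iX_i^\top$ has eigenvalues bounded away from zero and infinity. For constants $c_1,c_2>0$, the event

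$$\mathcal E=\Big\{\sigma_{\min}(\mathbf X^\top\mathbf X/n)\ge c_1\sigma_{\min}(\Sigma),\quad \|\mathbf X^\top\mathbf X/n\|\le c_2\|\Sigma\|\Big\}$$

has probability at least $1-a_n$.

**(A2)** Given $X_i$, each $u_{ij}$ has sub-gaussian norm at most $K_u$. That is, $(\mathsf E[|u_{ij}|^k\mid X_i])^{1/k}\le K_u\sqrt k$ for all $k\ge1$.

**(A3)** Given $X_i$, the responses $Y_{i1},\dots,Y_{im}$ are independent.

Define

$$R_t=\frac1{(t+1)^2}\,\frac{\bar\tau}{\underline\tau}\,\frac{\|\mathbf X\|_{\mathrm F}^2}{\sigma_{\min}(\Sigma)},\qquad \zeta_\tau=\frac{\bar\tau}{\underline\tau}\,\frac{\sqrt{\|\Sigma\|}}{\sigma_{\min}(\Sigma)}K_u,\qquad \eta=\zeta_\tau\sqrt{\frac{p+m}n},\qquad T_q=\sum_{j=q+1}^{p\wedge m}\sigma_j(\Gamma).$$

**Theorem 2.2** (Approximately sparse factors). *Assume (A1)–(A3), fix $c\ge40\sqrt{c_2}$, and take*

$$\lambda=\frac{2c}{m}\,\bar\tau K_u\sqrt{\|\Sigma\|}\sqrt{\frac{p+m}n}. \tag{2.5}$$

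*With probability at least $1-8^{-(p+m)}-a_n$, simultaneously for all $t\ge0$ and $q\in\{1,\dots,p\wedge m\}$,*

$$\|\Gamma_t-\Gamma\|_{\mathrm F}^2\le\frac{32c^2}{c_1^2}\,\eta^2q+\frac{8c}{c_1}\,\eta T_q+\frac8{c_1}\,\frac{R_t}n\|\Gamma_0-\Gamma\|_{\mathrm F}^2. \tag{2.6}$$

The proof is in Appendix B. Theorem 2.3 of Chao et al. (2017) asserts, for $\lambda$ of the form (2.5), that

$$\|\Gamma_t-\Gamma\|_{\mathrm F}^2\le c''\Big(\frac{R_t}n+1\Big)\eta\,(\eta q+T_q)+\frac{c''R_t}n\|\Gamma_0-\Gamma\|_{\mathrm F}^2 \tag{2.7}$$

with probability greater than $1-3\cdot8^{-(p+m)}-a_n$. This follows from (2.6) with $c''=\max\{32c^2/c_1^2,\,8c/c_1,\,8/c_1\}$. Moreover, the factor $R_t/n+1$, which comes from the passage through $\widehat\Gamma$, can be replaced by $1$.

**Corollary 2.1** (Exactly sparse factors). *If $\operatorname{rank}(\Gamma)=r\ge1$, then on the event of Theorem 2.2, for all $t\ge0$,*

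$$\|\Gamma_t-\Gamma\|_{\mathrm F}^2\le\frac{32c^2}{c_1^2}\,\zeta_\tau^2\,\frac{r(p+m)}n+\frac8{c_1}\,\frac{R_t}n\|\Gamma_0-\Gamma\|_{\mathrm F}^2.$$

This is the case $q=r$ of (2.6).

**Remark 2.1** (Conditioning in (A2)). Chao et al. (2017) do not display the conditioning in (A2). Their proof uses it in (B.12)–(B.14), where sub-gaussian bounds are applied with the design held fixed. The conditional and unconditional versions agree when the errors are independent of the covariates. In general the conditioning cannot be dropped: Appendix C shows that (2.7) would then be false.

**Remark 2.2** (Constants). As in the original theorem, $c$ and $c''$ are absolute once $c_1$ and $c_2$ are fixed. The original proof substitutes $c_1=1/9$ and $c_2=9$ in its (A.10) and (B.15). For these values one may take $c=120$.

## 3 Conclusions

The oracle inequality for factorizable expectile regression follows from an upper and a lower bound on $F(\Gamma_t)-F(\Gamma)$. This comparison shortens the proof and makes the statistical and algorithmic errors additive. The deterministic part uses the loss only through (2.3), so it applies unchanged to other smooth, strongly convex losses with a nuclear norm penalty.

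## APPENDIX A: Proof for Theorem 2.1

Write the SVD $\Omega_t-L^{-1}\nabla g(\Omega_t)=\sum_jd_ja_jb_j^\top$. As in Cai et al. (2010), consider the part removed by thresholding,

$$N=L(\Omega_t-\Gamma_t)-\nabla g(\Omega_t)=\sum_j\min(Ld_j,\lambda)\,a_jb_j^\top.$$

It satisfies $\|N\|\le\lambda$ and $\langle N,\Gamma_t\rangle=\lambda\|\Gamma_t\|_*$. For any $Z$, (2.1) and (2.3) therefore give

$$\begin{aligned}
\lambda\|\Gamma_t\|_*-\lambda\|Z\|_*&\le\langle N,\Gamma_t-Z\rangle,\\
g(\Gamma_t)-g(Z)&\le\langle\nabla g(\Omega_t),\Gamma_t-Z\rangle+\tfrac L2\|\Omega_t-\Gamma_t\|_{\mathrm F}^2.
\end{aligned}$$

Adding these and completing the square,

$$F(\Gamma_t)-F(Z)\le\tfrac L2\big(\|\Omega_t-Z\|_{\mathrm F}^2-\|\Gamma_t-Z\|_{\mathrm F}^2\big). \tag{A.1}$$

Let $Z_t=(1-\delta_t^{-1})\Gamma_{t-1}+\delta_t^{-1}S$ and $V_t=\delta_t(\Omega_t-Z_t)$. Then $V_1=\Gamma_0-S$, and the definition of $\Omega_{t+1}$ gives

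$$V_{t+1}=(\delta_t-1)(\Gamma_t-\Gamma_{t-1})+\Gamma_t-S=\delta_t(\Gamma_t-Z_t).$$

Put $e_t=F(\Gamma_t)-F(S)$ and $\delta_0=0$, so that $\delta_t^2-\delta_t=\delta_{t-1}^2$ for $t\ge1$. By convexity, $F(Z_t)-F(S)\le(1-\delta_t^{-1})e_{t-1}$. Hence (A.1) at $Z=Z_t$, multiplied by $\delta_t^2$, yields

$$\delta_t^2e_t-\delta_{t-1}^2e_{t-1}\le\tfrac L2\big(\|V_t\|_{\mathrm F}^2-\|V_{t+1}\|_{\mathrm F}^2\big).$$

Summing gives $\delta_t^2e_t\le\frac L2\|\Gamma_0-S\|_{\mathrm F}^2$, whatever the signs of the $e_t$. Since $\delta_{t+1}\ge\delta_t+\frac12$, we have $\delta_t\ge(t+1)/2$, and (2.4) follows. □

## APPENDIX B: Proof for Theorem 2.2

By (A1) and Lemma B.2 below, with probability at least $1-8^{-(p+m)}-a_n$, the event $\mathcal E$ occurs and $\|\nabla g(\Gamma)\|\le\lambda$. For $t\ge1$, bound $F(\Gamma_t)-F(\Gamma)$ from below by Lemma B.1 and from above by Theorem 2.1. This gives

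$$\|\Gamma_t-\Gamma\|_{\mathrm F}^2\le8q\Big(\frac\lambda\kappa\Big)^2+4\,\frac\lambda\kappa\,T_q+\frac{4L}{\kappa(t+1)^2}\|\Gamma_0-\Gamma\|_{\mathrm F}^2.$$

The same inequality is trivial for $t=0$, because $L\ge2\kappa$. On $\mathcal E$ we have $\kappa\ge c_1\underline\tau\,\sigma_{\min}(\Sigma)/m$, and therefore

$$\frac\lambda\kappa\le\frac{2c\eta}{c_1},\qquad\frac L{\kappa(t+1)^2}\le\frac{2R_t}{c_1n}.$$

Substituting these bounds proves (2.6). □

It remains to prove the two lemmas.

**Lemma B.1.** *If $\kappa>0$ and $\|\nabla g(\Gamma)\|\le\lambda$, then for all $\Delta$ and $q\in\{1,\dots,p\wedge m\}$,*

$$F(\Gamma+\Delta)-F(\Gamma)\ge\frac\kappa2\|\Delta\|_{\mathrm F}^2-\frac{4q\lambda^2}\kappa-2\lambda T_q.$$

*Proof.* Express all matrices in orthonormal bases of left and right singular vectors of $\Gamma$. This preserves the norms and the inner product, and makes $\Gamma$ diagonal with entries $\sigma_j(\Gamma)$. Let $G=\nabla g(\Gamma)$, and let $G_{22}$ be the possibly empty block obtained by deleting its first $q$ rows and columns. Set

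$$W=\begin{pmatrix}\lambda I_q&0\\0&-G_{22}\end{pmatrix}.$$

Then $\|W\|\le\lambda$. The first $q$ diagonal entries of $W$ equal $\lambda$ and the others are at least $-\lambda$, so (2.1) gives

$$\lambda\|\Gamma+\Delta\|_*\ge\langle W,\Gamma+\Delta\rangle\ge\lambda\|\Gamma\|_*-2\lambda T_q+\langle W,\Delta\rangle.$$

Adding the lower bound in (2.3),

$$F(\Gamma+\Delta)-F(\Gamma)\ge\kappa\|\Delta\|_{\mathrm F}^2+\langle G+W,\Delta\rangle-2\lambda T_q\ge\frac\kappa2\|\Delta\|_{\mathrm F}^2-\frac{\|G+W\|_{\mathrm F}^2}{2\kappa}-2\lambda T_q.$$

Every nonzero entry of $G+W$ lies in one of its first $q$ rows or first $q$ columns. Each of these $2q$ vectors has length at most $\|G+W\|\le2\lambda$. Thus $\|G+W\|_{\mathrm F}^2\le8q\lambda^2$. □

**Lemma B.2.** *Under the conditions of Theorem 2.2, $\mathrm P(\|\nabla g(\Gamma)\|>\lambda\mid\mathbf X)\le8^{-(p+m)}$ on $\mathcal E$.*

*Proof.* Condition throughout on a design $\mathbf X$ for which $\mathcal E$ holds. Put $d=p+m$, $K=2\bar\tau K_u$ and $\Xi=(\xi_{ij})$, where $\xi_{ij}=\rho_\tau'(u_{ij})$. Then $\nabla g(\Gamma)=-(mn)^{-1}\mathbf X^\top\Xi$. We may assume $K>0$, since otherwise the gradient vanishes.

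The $\xi_{ij}$ are independent by (A3) and the i.i.d. sampling, and they are centered by (2.2). Since $|\xi_{ij}|\le2\bar\tau|u_{ij}|$, (A2) gives $\mathsf E\xi_{ij}^{2k}\le K^{2k}(2k)^k$. Let $\xi_{ij}'$ be an independent copy of $\xi_{ij}$. By Jensen's inequality, the symmetry of $\xi_{ij}-\xi_{ij}'$ and $(2k)!\ge k^kk!$, for all real $s$,

$$\mathsf Ee^{s\xi_{ij}}\le\mathsf Ee^{s(\xi_{ij}-\xi_{ij}')}\le1+\sum_{k\ge1}\frac{(2sK)^{2k}(2k)^k}{(2k)!}\le e^{8s^2K^2}.$$

Let $M=\mathbf X^\top\Xi\big/\big(K\sqrt{c_2n\|\Sigma\|}\big)$. For fixed $x$ and $y$ in the unit balls of $\mathbb R^p$ and $\mathbb R^m$, independence gives

$$\mathsf Ee^{s\,x^\top My}\le\exp\Big(\frac{8s^2\|\mathbf Xx\|_2^2\|y\|_2^2}{c_2n\|\Sigma\|}\Big)\le e^{8s^2}. \tag{B.1}$$

Now hold $M$ fixed and choose unit vectors $a,b$ with $a^\top Mb=\|M\|$. Draw $x$ and $y$ independently and uniformly from the two unit balls. The balls of radius $1/2$ about $a/2$ and $b/2$ lie inside these, so the event $\{\|x-a/2\|_2\le\frac12,\ \|y-b/2\|_2\le\frac12\}$ has probability $2^{-d}$. Given this event, $x$ and $y$ are independent with means $a/2$ and $b/2$. Jensen's inequality therefore gives

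$$\mathsf E_{x,y}\,e^{s\,x^\top My}\ge2^{-d}e^{s\|M\|/4}.$$

Taking the expectation over $M$ and using (B.1), we obtain $\mathsf Ee^{s\|M\|/4}\le2^de^{8s^2}$. Markov's inequality with $s=\sqrt d/2$ yields

$$\mathrm P\big(\|M\|>40\sqrt d\big)\le2^de^{2d-5d}\le8^{-d}.$$

Finally, if $\|M\|\le40\sqrt d$, then $\|\nabla g(\Gamma)\|\le40\,m^{-1}K\sqrt{c_2\|\Sigma\|d/n}\le\lambda$ by (2.5). □

## APPENDIX C: Additional Details for Remark 2.1

**Proposition C.1.** *Suppose (A2) is imposed only unconditionally, with $K_u$ the unconditional sub-gaussian norm. Then no constants $c,c''>0$ guarantee (2.7) with probability greater than $1-3\cdot8^{-(p+m)}-a_n$. This is so even for $p=m=q=t=1$, $\tau=1/2$, $\Gamma_0=0$, $c_1=1/9$ and $c_2=9$.*

*Proof.* Fix $c,c''$ and $v>0$. Let $B_i$ be Bernoulli variables with mean $e^{-v}$, and let $\varepsilon_i,\varepsilon_i'$ be uniform signs, all independent. Set

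$$X_i=e^{v/2}B_i\varepsilon_i,\qquad Y_i=\sqrt v\,B_i\varepsilon_i'.$$

The model holds with $\Gamma=0$ and $\Sigma=1$, and (A3) is trivial. As $n\to\infty$, $L=n^{-1}\sum_iX_i^2\to1$ in probability, so (A1) holds with $a_n\to0$. For every $v$, the errors $u_i=Y_i$ satisfy $\mathrm P(|u_i|>s)\le e^{-s^2}$ for $s\ge0$, and

$$K_u=\sup_{k\ge1}\sqrt{v/k}\;e^{-v/k}\le1.$$

Consequently $\lambda\le c\sqrt{2/n}$ and $\eta^2\le2/n$. Also $R_1/n=L/4$ and $|\Gamma_1|=L^{-1}\big(|n^{-1}\sum_iX_iY_i|-\lambda\big)_+$. Thus (2.7) implies

$$\Big|n^{-1/2}\sum_{i=1}^nX_iY_i\Big|\le c\sqrt2+L\sqrt{c''(2+L/2)}.$$

The products $X_iY_i$ have mean zero and variance $v$. By the central limit theorem, the probability of this event tends to

$$\mathrm P\big(\sqrt v\,|Z|\le c\sqrt2+\sqrt{5c''/2}\big),\qquad Z\sim\mathcal N(0,1).$$

For large $v$ this limit is below $1/2$, whereas the asserted lower bound tends to $61/64$. □
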